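# CHARACTERIZATIONS OF LINEAR SUBOPTIMALITY UNDER DIFFERENTIAL CONSTRAINTS OF CONSTANT RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, linear suboptimality is the primal property expressed by multiplier rules with limiting normals. We characterize it for problems in $L^2$ with arbitrary closed pointwise constraints, linear differential constraints of constant rank, and smooth-plus-convex costs in which the controls enter compactly. There is a dichotomy. Either every feasible point is linearly suboptimal for every such cost, or linear suboptimality is equivalent to the Fritz John rule with the limiting normal cones replaced by their $\mathcal A$-quasiconvex hulls. For equilibrium constraints given by elliptic systems with Lipschitzian and strongly monotone laws, we compute the mixed coderivative of the solution map exactly. The characterization then becomes an adjoint equation whose coefficients lie in the $G$-closure of the limiting Jacobians. For scalar equations of this class, it holds if and only if the point is the unique minimizer of some problem with the same first-order data. In particular, the adjoint equation with Clarke's generalized Jacobian can fail at a minimizer.

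**Key words.** variational analysis–linear suboptimality–extremal principle–equilibrium constraints–compensated compactness–$G$-closure–necessary and sufficient conditions

**Mathematics Subject Classification (2020):** 49J52, 49J53, 49K20, 49J45, 35B27

## 1 Introduction

Multiplier rules for nonconvex problems are rarely sufficient for optimality, and so it is natural to ask which primal property they do express. Kruger [9] found such a property for fuzzy conditions, which involve Fréchet normals at nearby points. Mordukhovich [14, 15] developed it into *linear subextremality* of sets and *linear suboptimality* of feasible solutions. He obtained *pointbased* characterizations, in particular for mathematical programs with equilibrium constraints (MPECs). The sufficiency parts in [15] require finite-dimensional decision spaces, and the results for composite potentials $\psi\circ g$ also require $\nabla g$ to be surjective.

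Equilibria of continuum mechanics meet neither requirement, since there $g$ is the gradient operator on a Sobolev space. The necessity parts of the general theory rely on sequential normal compactness, which pointwise constraints in $L^2$ typically lack. Limiting normal cones to such constraints are also very large [6, 11]. The known conditions in function spaces include approximate ones [10] and pointwise necessary conditions for special classes [7, 8]. The criterion for metric regularity in [13, Theorem 4.18] is exact in infinite dimensions, but it leaves a mixed coderivative and a compactness property to be determined.

This paper shows that the missing operation is *homogenization of normals*. The main results are the following.

**(a)** Let $\mathcal C\subset L^2$ be given by arbitrary closed pointwise constraints. Let $\Theta$ be a closed convex set that is invariant under, and locally compact modulo, a subspace $L$ defined by differential constraints of constant rank. If the pair formed by the pointwise constraints and $L$ is *singular*, then $\{\mathcal C,\Theta\}$ is linearly subextremal at every common point. Otherwise linear subextremality is equivalent to the extremal principle for the $\mathcal A$-quasiconvex hulls of the pointwise normal cones (Theorem 3.3). The same dichotomy holds for linear suboptimality (Theorem 4.1). For Lipschitzian differential inclusions, the hull is exactly the partial convexification in the extended Euler–Lagrange inclusion of [12].

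**(b)** Consider MPECs governed by $-\operatorname{div}a(x,\nabla y)=u$, with $a$ Lipschitzian and strongly monotone, a smooth state cost, and a convex control cost with locally compact sublevel sets in $H^{-1}$. Linear suboptimality is equivalent to a multiplier rule whose adjoint equation has coefficients in the $G$-closure of the limiting Jacobians of $a$ (Theorem 5.3). This rests on an exact coderivative formula that needs neither surjectivity nor regularity (Theorem 5.2).

**(c)** For scalar equations in (b), a point is linearly suboptimal if and only if it is the unique minimizer of a problem with the same first-order data (Theorem 5.5). Thus no stronger necessary optimality condition can be written for this class in terms of those data.

Homogenization was used for the obstacle problem by Harder and Wachsmuth [6], to estimate limiting normals from below, and by Rauls and Wachsmuth [18], to describe generalized derivatives through capacitary measures. Generalized derivatives for a semilinear equation were computed in [3]. These are the closest predecessors known to us, and in them the nonsmoothness does not act on the gradient. We take the theory of $\mathcal A$-quasiconvexity from [2, 4]. The $G$-closure, its local character, and the partial inversion behind lamination formulas are classical; see [17, 20]. The failure of Clarke-type conditions shown below is akin to Murat's counterexamples in coefficient control [16].

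The hulls are defined by cell problems and need not have a closed form. Multivalued laws are covered in the formulation of Section 4, where the flux is a decision variable, but not in the solution-map formulation of Section 5.

Section 2 collects the tools. Section 3 treats systems of sets, Section 4 general programs, and Section 5 elliptic MPECs. Throughout, $U\subset\mathbb R^d$ is a bounded Lipschitz domain, $\mathbb T^d$ is the unit torus, $\mathbb B$ is a closed unit ball, and $\rightharpoonup$ denotes weak convergence. Standard facts on measurable multifunctions and selections [19, Chapter 14] are used without comment.

## 2 Tools of Variational Analysis and Compensated Compactness

Let $\Omega$ be a closed subset of a Hilbert space $H$. The set of $\varepsilon$*-normals* to $\Omega$ at $z\in\Omega$ is
$$\widehat N_\varepsilon(z;\Omega):=\Big\{w\ \Big|\ \limsup_{z'\to z,\ z'\in\Omega}\frac{\langle w,z'-z\rangle}{\|z'-z\|}\le\varepsilon\Big\},$$
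and $\widehat N:=\widehat N_0$ is the Fréchet normal cone. Weak limits of Fréchet normals at points converging to $z$ form the *limiting normal cone* $N(z;\Omega)$. Norm limits form a cone $N^s(z;\Omega)$, whose graph is norm-closed.

The same cone $N^s$ is obtained from proximal normals, and also from $\varepsilon_k$-normals with $\varepsilon_k\downarrow0$. Indeed, let $w\in\widehat N_\varepsilon(z;\Omega)$. Points that have a nearest point in $\Omega$ are dense, so there are $w_t\to w$ as $t\downarrow0$ such that $z+tw_t$ has a nearest point $z_t$. Then $\|z_t-z\|^2\le2t\langle w_t,z_t-z\rangle$. Hence the proximal normal $w_t-(z_t-z)/t$ at $z_t$ is within $2\varepsilon+o(1)$ of $w$.

Closed sets $\Omega_1,\Omega_2$ are *linearly subextremal* around $\bar z\in\Omega_1\cap\Omega_2$ if
$$\liminf_{z_i\to\bar z,\ z_i\in\Omega_i,\ r\downarrow0}\ \frac1r\sup\Big\{\rho\ge0\ \Big|\ \rho\mathbb B\subset\big[(\Omega_1-z_1)\cap r\mathbb B\big]-\big[(\Omega_2-z_2)\cap r\mathbb B\big]\Big\}=0.$$
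By Kruger's criterion ([9]; see also [14, Theorem 5.88]), this holds if and only if there are $z_{ik}\to\bar z$ in $\Omega_i$ and $w_{ik}\in\widehat N(z_{ik};\Omega_i)$ with
$$\|w_{1k}\|=1,\qquad w_{1k}+w_{2k}\to0.\tag{2.1}$$
Clearly $\widehat N$ may be replaced here by $N^s$.

A point $\bar z\in\Omega\cap\operatorname{dom}\varphi$ is *linearly suboptimal* with respect to $(\varphi,\Omega)$ if $\operatorname{epi}\varphi$ and $\Omega\times\{\varphi(\bar z)\}$ are linearly subextremal around $(\bar z,\varphi(\bar z))$. Local minimizers have this property [15].

Let $\varphi=J+\theta$, where $J\in C^1(H)$ and $\theta$ is proper, convex, and lower semicontinuous (l.s.c.). The diffeomorphism $(z,r)\mapsto(z,r+J(z))$ maps $\operatorname{epi}\theta$ onto $\operatorname{epi}\varphi$. Thus by (2.1), $\bar z$ is linearly suboptimal if and only if there are $z_k\to\bar z$ and $(z_k',r_k)\to(\bar z,\theta(\bar z))$ with
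$$\begin{gathered}w_k\in N^s(z_k;\Omega),\qquad(s_k,-\lambda_k)\in N\big((z_k',r_k);\operatorname{epi}\theta\big),\\ \lambda_k+\|w_k\|=1,\qquad\lambda_k\nabla J(\bar z)+s_k+w_k\to0.\end{gathered}\tag{2.2}$$

Put $Z:=L^2(U;\mathbb R^n)$. Given a measurable closed-valued mapping $C\colon U\rightrightarrows\mathbb R^n$, define
$$\mathcal C:=\{z\in Z\mid z(x)\in C(x)\text{ a.e.}\},\qquad\mathcal N(z):=\{w\in Z\mid w(x)\in N(z(x);C(x))\text{ a.e.}\}.$$
The next lemma is close to results of [11]. We include a proof that needs no assumption on the sets $C(x)$.

**Lemma 2.1 (normals to pointwise constraints).** *One has $N^s(z;\mathcal C)=\mathcal N(z)$ for all $z\in\mathcal C$.*

**Proof.** Nearest points in $\mathcal C$ are pointwise nearest points. Hence proximal normals to $\mathcal C$ are pointwise proximal normals, and passing to a.e. convergent subsequences gives "$\subset$".

Conversely, let $w\in\mathcal N(z)$ and $\varepsilon>0$. Select measurable $z',w'$ and $t(\cdot)>0$ such that $|z'-z|+|w'-w|\le\varepsilon$ and $z'(x)$ is a point of $C(x)$ nearest to $z'(x)+t(x)w'(x)$. For every $\tau>0$ the function $w'1_{\{t\ge\tau\}}$ is a proximal normal to $\mathcal C$ at $z'$. Let $\tau\downarrow0$ and then $\varepsilon\downarrow0$. △

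Let $L\subset H$ be a closed subspace with orthogonal projection $P$. A closed convex set $\Theta\subset H$ is *locally compact modulo* $L$ if $\Theta+L=\Theta$ and bounded subsets of $\Theta\cap L^\perp$ are relatively compact. All normals to such a set lie in $L^\perp$.

**Lemma 2.2 (weak perturbations of convex normals).** *Let $\Theta$ be locally compact modulo $L$, and let $s_k\rightharpoonup s\in N(\bar z;\Theta)$ with $Ps_k\to0$. Then there are $z_k\to\bar z$ and $s_k'\in N(z_k;\Theta)$ with $s_k'-s_k\to0$.*

**Proof.** Let $z_k$ be the projection of $\bar z+s_k$ onto $\Theta$, and put $s_k':=s_k-(z_k-\bar z)\in N(z_k;\Theta)$. Monotonicity of the normal cone gives
$$\|z_k-\bar z\|^2\le\langle s_k-s,z_k-\bar z\rangle.$$
So $\{z_k\}$ is bounded and $\{(I-P)z_k\}$ is relatively compact. Since $P(s_k-s)\to0$, the right-hand side tends to zero. △

Now fix an operator $\mathcal A=\sum_{i=1}^dA_i\partial_i$ with constant coefficients, acting on $\mathbb R^n$-valued functions. Assume that its symbol $\mathbb A(\nu):=\sum\nu_iA_i$ has *constant rank* for $\nu\ne0$. Denote by $\mathcal V$ the space of $v\in L^2(\mathbb T^d;\mathbb R^n)$ with mean zero and $\mathcal Av=0$. For a closed cone $K\subset\mathbb R^n$, put
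$$d_K(w):=\inf_{v\in\mathcal V}\big\|\operatorname{dist}(w+v(\cdot);K)\big\|_{L^2(\mathbb T^d)},\qquad K^{\mathcal A}:=\{w\mid d_K(w)=0\}.$$
The function $d_K$ is 1-Lipschitzian, and the $\mathcal A$*-quasiconvex hull* $K^{\mathcal A}$ is a closed cone containing $K$.

Call a sequence $\{v_k\}\subset Z$ an $\mathcal A$*-null sequence* if $v_k\rightharpoonup0$ and $\mathcal Av_k\to0$ in $H^{-1}(U)$. Multiplication by $\phi\in C_c^\infty(U)$ preserves this property. We use three published facts.

**(A1)** [4, Proposition 3.4] One has $d_K^2(w)\le\int_{\mathbb T^d}d_K^2(w+v)$ for all $v\in\mathcal V$. Moreover, $d_K^2$ is convex along every direction in $\ker\mathbb A(\nu)$, $\nu\ne0$.

**(A2)** [4, Lemma 2.15] Every $\mathcal A$-null sequence has a subsequence $v_k$ for which there are $\tilde v_k$ with $\mathcal A\tilde v_k=0$, $\|\tilde v_k-v_k\|_{L^1}\to0$, and $\{|\tilde v_k|^2\}$ equi-integrable.

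**(A3)** [2, Theorem 1.1] If $K(\cdot)$ is a measurable family of closed cones and $w\in Z$, then
$$\int_Ud^2_{K(x)}(w(x))\,dx=\inf\Big\{\liminf_{k\to\infty}\int_U\operatorname{dist}^2(w+v_k;K(x))\,dx\ \Big|\ \{v_k\}\text{ is }\mathcal A\text{-null}\Big\}.$$

By (A1), $K^{\mathcal A}$ contains the convex hull of any of its subsets whose differences lie in one subspace $\ker\mathbb A(\nu)$. Furthermore,
$$K_1\subset K_2^{\mathcal A}\ \Longrightarrow\ K_1^{\mathcal A}\subset K_2^{\mathcal A},\tag{2.3}$$
because in this case $d_{K_2}\le\operatorname{dist}(\cdot\,;K_1)$, and (A1) gives $d_{K_2}\le d_{K_1}$.

## 3 Linear Subextremality from the Homogenized Extremal Principle

The differential constraints, including their boundary conditions and lower-order terms, are represented by a closed subspace $L\subset Z$ with orthogonal projection $P$. We say that $L$ is *of type* $\mathcal A$ if the following two conditions hold:

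**(H1)** If $v_k\rightharpoonup0$ and $Pv_k\to0$, then $\{v_k\}$ is $\mathcal A$-null.

**(H2)** If $\{v_k\}$ is $\mathcal A$-null and supported in a fixed compact subset of $U$, then $Pv_k\to0$.

Thus $\mathcal A$ is the principal part of the adjoint equation $w\in L^\perp$. Examples are given in Section 4. For $z\in\mathcal C$ define the cone of *homogenized normals*
$$\mathcal N^{\mathcal A}(z):=\big\{w\in Z\ \big|\ w(x)\in N(z(x);C(x))^{\mathcal A}\text{ a.e.}\big\}.$$
It is determined by finite-dimensional normal cones taken exactly at the points $z(x)$.

**Definition 3.1 (singular pairs).** *The pair $(C,L)$ is* SINGULAR *if there are measurable sets $E_k\subset U$, measurable selections $c_k$ of $C$ on $E_k$, and $w_k\in Z$ vanishing outside $E_k$ such that*
$$w_k(x)\in N(c_k(x);C(x))\ \text{ on }E_k,\qquad\int_{E_k}(1+|c_k|^2)\to0,\qquad\|w_k\|=1,\qquad Pw_k\to0.$$

This property involves neither a reference point nor a cost.

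**Lemma 3.2 (oscillation and concentration of normals).** *Let $L$ be of type $\mathcal A$ and $\bar z\in\mathcal C$. The following assertions hold:*

**(i)** *If $z_k\to\bar z$, $w_k\in\mathcal N(z_k)$, $w_k\rightharpoonup w$, and $Pw_k\to Pw$, then $w\in\mathcal N^{\mathcal A}(\bar z)$.*

**(ii)** *The pair $(C,L)$ is singular if and only if there are sequences as in* (i) *with $w=0$ and $\|w_k\|=1$.*

**(iii)** *Let $K(\cdot)$ be a measurable family of closed cones, let $w\in Z$ satisfy $w(x)\in K(x)^{\mathcal A}$ a.e., and let $\varepsilon>0$. Then there are $v_k\rightharpoonup0$ and selections $w_k\in Z$ of $K(\cdot)$ with $Pv_k\to0$ and $\|w_k-w-v_k\|\le\varepsilon$.*

**Proof.** (i) Put $K(x):=N(\bar z(x);C(x))$, and pass to a subsequence with $z_k\to\bar z$ a.e. Outer semicontinuity of normal cones in $\mathbb R^n$ gives $\operatorname{dist}(w_k;K)=\delta_k|w_k|$, where $0\le\delta_k\le1$ and $\delta_k\to0$ a.e. Hence $\operatorname{dist}(w_k;K)\to0$ in $L^1$.

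By (H1) the sequence $w_k-w$ is $\mathcal A$-null. The corresponding sequence $\tilde v_k$ from (A2) is $\mathcal A$-null as well. The functions $\operatorname{dist}(w+\tilde v_k;K)$ tend to zero in $L^1$ and are bounded by $|w|+|\tilde v_k|$. By Vitali's theorem they tend to zero in $L^2$, and (A3) yields $w(x)\in K(x)^{\mathcal A}$ a.e.

(ii) If the pair is singular, let $z_k:=c_k$ on $E_k$ and $z_k:=\bar z$ elsewhere. Then $z_k\to\bar z$, and $w_k\rightharpoonup0$ because $|E_k|\to0$.

Conversely, take sequences as in (ii) and fix $\varepsilon>0$. Choose nonnegative $\phi_1,\dots,\phi_r\in C_c^\infty(U)$ such that $\phi_0:=1-\sum_{i\ge1}\phi_i\ge0$ and
$$\int_{\{\phi_i>0\}}(1+|\bar z|^2)<\varepsilon,\qquad i=0,\dots,r.$$
By (H1) and (H2), $P(\phi_iw_k)\to0$ for $i\ge1$, and by subtraction also for $i=0$. For some $i$ we have $\|\phi_iw_k\|\ge1/(r+1)$ along a subsequence. For large $k$ in it, the data
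$$E:=\{\phi_i>0\},\qquad c:=z_k|_E,\qquad w':=\phi_iw_k/\|\phi_iw_k\|$$
satisfy $\int_E(1+|c|^2)<\varepsilon$ and $\|Pw'\|<\varepsilon$. Hence the pair is singular.

(iii) By (A3) there are an $\mathcal A$-null sequence $v_k'$ and selections $w_k'$ of $K(\cdot)$ with $\|w_k'-w-v_k'\|\le\varepsilon/2$. Take $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$ and $\|(1-\phi)w\|\le\varepsilon/2$. Put $v_k:=\phi v_k'$ and $w_k:=\phi w_k'$, and apply (H2). △

The following theorem is a function-space counterpart of [15, Theorem 3.2(iii)]. It assumes no normal compactness and no regularity of the sets $C(x)$.

**Theorem 3.3 (linear subextremality via homogenized normals).** *Let $L$ be of type $\mathcal A$, let $\Theta\subset Z$ be closed, convex, and locally compact modulo $L$, and let $\bar z\in\mathcal C\cap\Theta$.*

**(i)** *If $(C,L)$ is singular, then $\{\mathcal C,\Theta\}$ is linearly subextremal around $\bar z$.*

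**(ii)** *If $(C,L)$ is not singular, then $\{\mathcal C,\Theta\}$ is linearly subextremal around $\bar z$ if and only if*
$$\mathcal N^{\mathcal A}(\bar z)\cap\big(-N(\bar z;\Theta)\big)\ne\{0\}.\tag{3.1}$$

**Proof.** For (i), take $w_k$ from Lemma 3.2(ii) and apply Lemma 2.2 to $s_k:=-w_k\rightharpoonup0$. Together with Lemma 2.1 this gives (2.1).

To prove necessity in (ii), take from (2.1) unit vectors $w_k\in\mathcal N(z_k)$ and normals $s_k\in N(z_k';\Theta)$ with $z_k,z_k'\to\bar z$ and $w_k+s_k\to0$. Since $Ps_k=0$, we have $Pw_k\to0$. A subsequence of $w_k$ converges weakly to some $w\in-N(\bar z;\Theta)$. Parts (i) and (ii) of Lemma 3.2 give $w\in\mathcal N^{\mathcal A}(\bar z)$ and $w\ne0$.

Conversely, let $w$ be a unit vector in (3.1), and let $\varepsilon\in(0,1)$. Lemma 3.2(iii) provides $v_k$ and $w_k\in\mathcal N(\bar z)$. Lemma 2.2, applied to $-w-v_k$, provides $s_k'\in N(z_k';\Theta)$ with $z_k'\to\bar z$ and $\limsup\|w_k+s_k'\|\le\varepsilon$. Also $\liminf\|w_k\|\ge1-\varepsilon$, because $w+v_k\rightharpoonup w$. Since $\varepsilon$ is arbitrary, (2.1) follows. △

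When $C$ does not depend on $x$, singularity can be detected by a cell problem. The additional assumption in the converse below excludes effects of boundary conditions.

**Proposition 3.4 (cell test for singularity).** *Let $C(x)\equiv C$, let $L$ be of type $\mathcal A$, and put $K_\infty:=\operatorname{cl}\bigcup_{c\in C}N(c;C)$. Then $(C,L)$ is singular if*
$$\inf\big\{\|\operatorname{dist}(v;K_\infty)\|_{L^2(\mathbb T^d)}\ \big|\ v\in\mathcal V,\ \|v\|=1\big\}=0.\tag{3.2}$$
*This is the case if $K_\infty$ contains a line lying in some $\ker\mathbb A(\nu)$, $\nu\ne0$. Conversely, singularity implies* (3.2) *provided that, for the sequences in* (H1), *the extensions by zero satisfy $\mathcal Av_k\to0$ in $H^{-1}(\mathbb R^d)$.*

**Proof.** Assume (3.2) and fix $\varepsilon>0$. There are a unit vector $v\in\mathcal V$ and periodic measurable functions $c,\tilde v$ with finitely many values such that $\tilde v(t)\in N(c(t);C)$ and $\|\tilde v-v\|\le\varepsilon$. Take a ball $E\subset U$ with $|E|(1+\max|c|^2)\le\varepsilon$, and take $0\le\phi\in C_c^\infty(E)$ with $\|\phi\|_{L^2}=1$. The sequence $\phi(x)v(kx)$ is $\mathcal A$-null. By (H2) and periodic averaging, $w_k(x):=\phi(x)\tilde v(kx)$ satisfies $\limsup\|Pw_k\|\le\varepsilon$ and $\lim\|w_k\|\ge1-\varepsilon$. This proves singularity.

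Suppose that $K_\infty$ contains the line spanned by a unit vector $b\in\ker\mathbb A(\nu)$. By constant rank, $b$ is a limit of unit vectors $b'\in\ker\mathbb A(\nu')$ with $\nu'\in\mathbb Z^d\setminus\{0\}$. The waves $\sqrt2\,b'\sin(2\pi\nu'\cdot t)$ give (3.2).

For the converse, extend $w_k$ from Definition 3.1 by zero to a large cube and then periodically. By constant rank and Parseval's identity, the distance from these functions to the $\mathcal A$-free periodic fields of mean zero tends to zero. Rescaling the cube gives (3.2). △

## 4 Linear Suboptimality for General MPECs with Differential Constraints

Consider the problem
$$\text{minimize }\ J(z)+\theta(z)\quad\text{subject to }\ z(x)\in C(x)\text{ a.e.},\tag{4.1}$$
where $J\in C^1(Z)$ and $\theta$ is proper, convex, and l.s.c. We assume that $\operatorname{epi}\theta$ is locally compact modulo $L\times\{0\}$ for a subspace $L$ of type $\mathcal A$. The sets $C(x)$ describe the pointwise equilibrium law. The extended-real-valued term $\theta$ carries the linear differential equations, the control constraints, and the control cost. Linear suboptimality in (4.1) is understood with respect to $(J+\theta,\mathcal C)$.

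**Theorem 4.1 (characterization of linear suboptimality).** *Under the above assumptions, let $\bar z\in\mathcal C\cap\operatorname{dom}\theta$.*

**(i)** *If $(C,L)$ is singular, then $\bar z$ is linearly suboptimal.*

**(ii)** *Otherwise $\bar z$ is linearly suboptimal if and only if there are $\lambda\ge0$ and $w\in\mathcal N^{\mathcal A}(\bar z)$, not both zero, such that*
$$\big(-w-\lambda\nabla J(\bar z),-\lambda\big)\in N\big((\bar z,\theta(\bar z));\operatorname{epi}\theta\big).\tag{4.2}$$

For $\lambda=1$ the condition reads $0\in\nabla J(\bar z)+\partial\theta(\bar z)+\mathcal N^{\mathcal A}(\bar z)$.

**Proof.** For (i), take $w_k$ from Lemma 3.2(ii) and apply Lemma 2.2 to $\operatorname{epi}\theta$ and the vectors $(-w_k,0)$. This gives (2.2) after normalization.

Suppose now that the pair is not singular and that (2.2) holds. Along a subsequence, $\lambda_k\to\lambda$ and $w_k\rightharpoonup w$, and passing to the limit gives (4.2). Since $Ps_k=0$, the sequence $Pw_k$ converges in norm. Thus $w\in\mathcal N^{\mathcal A}(\bar z)$ by Lemmas 2.1 and 3.2(i). If $(\lambda,w)=0$, then $\|w_k\|\to1$, which contradicts Lemma 3.2(ii).

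Conversely, let (4.2) hold with $\lambda+\|w\|=1$. Given $\varepsilon\in(0,1)$, take $v_k$ and $w_k\in\mathcal N(\bar z)$ from Lemma 3.2(iii). Apply Lemma 2.2 to $(-w-v_k-\lambda\nabla J(\bar z),-\lambda)$. We obtain normals $(s_k,-\lambda_k)$ to $\operatorname{epi}\theta$, at points converging to $(\bar z,\theta(\bar z))$, with
$$\limsup\|\lambda_k\nabla J(\bar z)+s_k+w_k\|\le\varepsilon,\qquad\liminf(\lambda_k+\|w_k\|)\ge1-\varepsilon.$$
Letting $\varepsilon\downarrow0$ yields (2.2). △

Our first application identifies the primal content of the extended Euler–Lagrange inclusion [12]. Let $F\colon(0,1)\times\mathbb R^m\rightrightarrows\mathbb R^m$ have nonempty closed values, be measurable in $t$, and be Lipschitzian in $y$ with a constant $\kappa$ independent of $t$. Let $\ell$ be proper, convex, and l.s.c. on $\mathbb R^{2m}$. We write the problem
$$\text{minimize }\ \ell(y(0),y(1))\quad\text{subject to }\ \dot y\in F(t,y)\tag{4.3}$$
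in form (4.1) with $z=(y,v)$, $C(t)=\operatorname{gph}F(t,\cdot)$, and $J=0$. Here $\theta(y,v):=\ell(y(0),y(1))$ if $y\in H^1$ and $v=\dot y$, and $\theta:=\infty$ otherwise.

**Corollary 4.2 (sufficiency of the extended Euler–Lagrange inclusion).** *In this formulation, a feasible arc $\bar y\in H^1$ with finite cost is linearly suboptimal if and only if there are $\lambda\ge0$ and $p\in H^1$, not both zero, such that*
$$\dot p(t)\in\operatorname{co}\big\{q\ \big|\ (q,p(t))\in N\big((\bar y(t),\dot{\bar y}(t));\operatorname{gph}F(t,\cdot)\big)\big\}\quad\text{a.e.}$$
*and $(p(0),-p(1),-\lambda)$ is normal to $\operatorname{epi}\ell$ at $\big(\bar y(0),\bar y(1),\ell(\bar y(0),\bar y(1))\big)$.*

**Proof.** Take $L:=\{(y,\dot y)\mid y\in H_0^1\}$, so that $L^\perp=\{(\dot p,p)\mid p\in H^1\}$. The domain of $\theta$ is finite-dimensional modulo $L$. By Rellich's theorem, a weakly null sequence $(q_k,p_k)$ satisfies $P(q_k,p_k)\to0$ if and only if $p_k\to0$ in $L^2$. Hence $L$ is of type $\mathcal A$ for $\mathcal A(q,p):=\dot p$. All normals $(q,p)$ to $C(t)$ satisfy $|q|\le\kappa|p|$, and so the pair is not singular.

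For a normal cone $K$ to $C(t)$, the function $d_K^2(\cdot,p)$ is the convex envelope of $\operatorname{dist}^2((\cdot,p);K)$. The latter function is continuous and grows quadratically. The zeros of its envelope therefore form the set $\operatorname{co}\{q\mid(q,p)\in K\}$. Finally, (4.2) forces $w=(\dot p,p)$, and integration by parts turns it into the endpoint condition. △

From now on let $d\ge2$ and $V:=H_0^1(U;\mathbb R^m)$, with the norm $\|\nabla y\|_{L^2}$. A *control cost* is a proper convex l.s.c. function $j$ on $V^*$ such that bounded subsets of its sublevel sets are relatively compact. The standard example is $\frac12\|u-u_0\|_{L^2}^2$ plus the indicator function of a nonempty closed convex subset of $L^2$.

The equilibrium constraint
$$-\operatorname{div}\sigma=u,\qquad(\nabla y(x),\sigma(x))\in C(x),\qquad y\in V,\tag{4.4}$$
fits (4.1) with $z=(\xi,\sigma)$. Put $\theta(\xi,\sigma):=j(-\operatorname{div}\sigma)$ if $\xi\in\nabla V$, and $\theta:=\infty$ otherwise. The corresponding subspace and operator are
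$$L:=\nabla V\times\{\sigma\mid\operatorname{div}\sigma=0\},\qquad\mathcal A(q,e):=(\operatorname{div}q,\operatorname{curl}e).\tag{4.5}$$
We have
$$\|P(q,e)\|^2=\|\operatorname{div}q\|_{V^*}^2+\operatorname{dist}^2(e;\nabla V),\qquad\ker\mathbb A(\nu)=\{(q,b\otimes\nu)\mid q\nu=0,\ b\in\mathbb R^m\}.$$
This gives constant rank and (H1). To check (H2), place $U$ in a large torus. If $(q_k,e_k)$ is as in (H2), Fourier series give $e_k=\nabla g_k+o(1)$ with $g_k\rightharpoonup0$ in $H^1$. For a cutoff $\phi\in C_c^\infty(U)$ equal to one on the supports, it follows that $e_k=\nabla(\phi g_k)+o(1)$.

**Corollary 4.3 (the dichotomy for monotone laws).** *Let $m=1$ and $C(x)\equiv\operatorname{gph}M$, where $M\colon\mathbb R^d\rightrightarrows\mathbb R^d$ is maximal monotone, and let $L$ be given by* (4.5). *Then case* (ii) *of Theorem* 4.1 *occurs if and only if $M$ is single-valued, Lipschitzian, and strongly monotone. For every other $M$, all feasible points of* (4.1) *with the constraint* (4.4) *are linearly suboptimal.*

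**Proof.** By Minty's theorem, $C=\{(\xi,\sigma)\mid\xi-\sigma=R(\xi+\sigma)\}$, where $R\colon\mathbb R^d\to\mathbb R^d$ has Lipschitz constant $\kappa\le1$. The stated properties of $M$ are equivalent to $\kappa<1$. A vector $(q,-e)$ is normal to $C$ if and only if $(q-e,q+e)$ is normal to $\operatorname{gph}R$ at the corresponding point.

If $\kappa<1$, normals satisfy $|q-e|\le\kappa|q+e|$, and so $q\cdot e\ge c(|q|^2+|e|^2)$ for some $c>0$. The form $\int q\cdot e$ vanishes on $L^\perp$. Thus every field $w$ of normals satisfies $c\|w\|^2\le2\|w\|\,\|Pw\|$, which excludes singularity.

If $\kappa=1$, then $\sup\|\nabla R\|=1$ over the points of differentiability. Hence $K_\infty$ contains a line spanned by some $(q,-e)\ne0$ with $|q-e|=|q+e|$, that is, $q\cdot e=0$. This vector lies in $\ker\mathbb A(\nu)$, with $\nu=e$ if $e\ne0$ and $\nu\perp q$ otherwise. Proposition 3.4 applies. △

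## 5 MPECs Governed by Nonsmooth Elliptic Systems

Let $a\colon U\times\mathbb R^{m\times d}\to\mathbb R^{m\times d}$ be measurable in $x$, with $a(\cdot,0)\in L^2$. Assume that for some $0<\alpha\le\beta$,
$$|a(x,\xi)-a(x,\xi')|\le\beta|\xi-\xi'|,\qquad\langle a(x,\xi)-a(x,\xi'),\xi-\xi'\rangle\ge\alpha|\xi-\xi'|^2.\tag{5.1}$$
The operator $T(y):=-\operatorname{div}a(x,\nabla y)$ has a $(1/\alpha)$-Lipschitzian inverse $S\colon V^*\to V$. We study the MPEC
$$\text{minimize }\ J(y)+j(u)\quad\text{subject to }\ y=S(u),\tag{5.2}$$
where $J\in C^1(V)$ and $j$ is a control cost. As in [15], linear suboptimality refers to the constraint set $\operatorname{gph}S\subset V^*\times V$. If $a=\nabla_\xi\psi$, the equilibrium is generated by the composite potential $\int\psi(x,\nabla y)$, whose inner mapping $y\mapsto\nabla y$ is not surjective.

Fix $\bar u\in\operatorname{dom}j$ and $\bar y=S(\bar u)$. Let $\mathcal B(x)$ be the compact set of limits of Jacobians $\nabla_\xi a(x,\xi_k)$ as $\xi_k\to\nabla\bar y(x)$. Clarke's generalized Jacobian is then $\operatorname{co}\mathcal B(x)$.

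For a measurable field $B\colon\mathbb T^d\to\mathcal B$, the homogenized tensor is defined by $B_{\rm hom}e:=\int B(e+\nabla\chi)$, where $\chi$ is periodic and $\operatorname{div}B(e+\nabla\chi)=0$. Homogenization commutes with transposition. The $G$*-closure* $G(\mathcal B)$ is the closure of the bounded set of all such tensors. For any set $\mathcal B$ of tensors, put
$$K_{\mathcal B}:=\{(B^Te,-e)\mid B\in\mathcal B,\ e\in\mathbb R^{m\times d}\}.$$
We use $L$ and $\mathcal A$ from (4.5), together with $C(x):=\operatorname{gph}a(x,\cdot)$.

**Lemma 5.1 (homogenized normals to graphs).** *For a.e. $x$, with $\mathcal B=\mathcal B(x)$ and $K$ the limiting normal cone to $C(x)$ at $(\nabla\bar y(x),a(x,\nabla\bar y(x)))$, one has*
$$K^{\mathcal A}=K_{\mathcal B}^{\mathcal A}=K_{G(\mathcal B)}.$$
*If $m=1$, the sets $G(\mathcal B)^Te$ are convex and coincide with $G(\operatorname{co}\mathcal B)^Te$.*

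**Proof.** Clearly $K_{\mathcal B}\subset K$. By (2.3), the first equality follows once we show $K\subset K_{\mathcal B}^{\mathcal A}$.

Separate the first columns, writing $\xi=(\xi_1,\xi')$ and $\sigma=(\sigma_1,\sigma')$. By (5.1), the equation $\sigma_1=a_1(x,\xi_1,\xi')$ has a unique solution $\xi_1$, which is Lipschitzian in $(\sigma_1,\xi')$. Thus $C(x)$ is also the graph of a Lipschitzian mapping $b\colon(\sigma_1,\xi')\mapsto(\xi_1,\sigma')$. The change of variables is bi-Lipschitzian. Hence $a$ and $b$ are differentiable at corresponding points, with the same tangent planes to $C(x)$.

The coderivative of $b$ in a direction $h$ is contained in the convex hull of the vectors $H^Th$, where $H$ runs over the limiting Jacobians of $b$ [19, Theorem 9.62]. So every $w\in K$ is a convex combination of vectors of $K_{\mathcal B}$ that have the same components dual to $(\xi_1,\sigma')$. Their differences $(q,e)$ satisfy $q_1=0$ and $e'=0$. This means that they lie in $\ker\mathbb A(\nu)$ for $\nu=(1,0,\dots,0)$. By (A1), $w\in K_{\mathcal B}^{\mathcal A}$.

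Solutions of cell problems give $K_{G(\mathcal B)}\subset K_{\mathcal B}^{\mathcal A}$. Conversely, let $(q,-e)\in K_{\mathcal B}^{\mathcal A}$ and $\varepsilon>0$. There are $(v,-\nabla\chi)\in\mathcal V$ and a measurable field $B\colon\mathbb T^d\to\mathcal B$ with
$$\|q+v-B^T(e+\nabla\chi)\|\le\varepsilon.$$
By coercivity, $\nabla\chi$ is within $\varepsilon/\alpha$ of the gradient of the cell solution for $B^T$. Averaging gives $|q-B_{\rm hom}^Te|\le(1+\beta/\alpha)\varepsilon$, and hence $q\in G(\mathcal B)^Te$.

If $m=1$, every vector $(q,0)$ lies in some $\ker\mathbb A(\nu)$. Thus the sets $G(\mathcal B)^Te$ are convex, so that $K_{\operatorname{co}\mathcal B}\subset K_{\mathcal B}^{\mathcal A}$. It remains to apply (2.3) and the preceding paragraph to $\operatorname{co}\mathcal B$. △

Recall that $p$ belongs to the *mixed coderivative* $D_M^*S(\bar u)(f)$ if there are Fréchet normals $(p_k,-f_k)$ to $\operatorname{gph}S$, at points converging to $(\bar u,\bar y)$, with $p_k\rightharpoonup p$ and $\|f_k-f\|\to0$. For fixed $f\in V^*$ and a coefficient field $B$, let $p[B]\in V$ be the solution of $-\operatorname{div}(B^T\nabla p)=f$.

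In place of surjectivity we use Alberti's theorem [1]. It states that for every bounded measurable matrix field $h$ and every $\varepsilon>0$ there is $g\in V$ such that $\nabla g=h$ outside a set of measure at most $\varepsilon$ and $\|\nabla g\|_\infty\le c\,\varepsilon^{-1}\|h\|_\infty$. The constant $c$ is independent of $h$ and $\varepsilon$.

**Theorem 5.2 (exact coderivative of the solution map).** *Assume* (5.1). *For $f\in V^*$ and $p\in V$ the following are equivalent:*

**(a)** $p\in D_M^*S(\bar u)(f)$.

**(b)** *There is $q\in L^2(U;\mathbb R^{m\times d})$ such that*
$$-\operatorname{div}q=f,\qquad q(x)\in G(\mathcal B(x))^T\nabla p(x)\quad\text{a.e.}\tag{5.3}$$

**(c)** *There are measurable selections $B_k$ of $\mathcal B(\cdot)$ with $p[B_k]\rightharpoonup p$.*

**Proof.** (a)⇒(b). Let $(p_k,-f_k)$ be the normals in the definition, taken at $(T(y_k),y_k)$. The functional $I_k(\xi):=-\int\langle\nabla p_k,a(x,\xi)\rangle$ is Lipschitzian on $L^2$, and $-f_k$ is a Fréchet subgradient of $y\mapsto I_k(\nabla y)$ at $y_k$. Apply the fuzzy sum rule [13, Theorem 2.33] to $I_k$ and the indicator function of $\nabla V$. It gives $\xi_k\to\nabla\bar y$ and Fréchet subgradients $-q_k$ of $I_k$ at $\xi_k$ with $-\operatorname{div}q_k\to f$.

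Then $w_k:=(-q_k,\nabla p_k)$ is a Fréchet normal to $\mathcal C$ at $(\xi_k,a(\cdot,\xi_k))$. Since $\|q_k\|\le\beta\|\nabla p_k\|$, we may assume $q_k\rightharpoonup q$. For $w:=(-q,\nabla p)$ we have $w_k\rightharpoonup w$ and $Pw_k\to Pw$. Lemmas 2.1, 3.2(i), and 5.1 yield (5.3).

(b)⇒(c). Fix $\varepsilon>0$ and apply Lemma 3.2(iii) to $w=(q,-\nabla p)$ and $K(x)=K_{\mathcal B(x)}$. Since $Pv_k\to0$, we can write $v_k=(r_k,-\nabla g_k)+o(1)$ with $\operatorname{div}r_k=0$ and $g_k\rightharpoonup0$ in $V$. Thus there are selections $B_k$ of $\mathcal B(\cdot)$ with
$$\limsup\|q+r_k-B_k^T\nabla(p+g_k)\|\le(1+\beta)\varepsilon.$$
By coercivity, $\limsup\|p[B_k]-p-g_k\|_V\le(1+\beta)\varepsilon/\alpha$. Hence $p$ lies in the $L^2$-closure of the set of solutions $p[B]$, where $B$ runs over the selections of $\mathcal B(\cdot)$. This set is bounded in $V$, and (c) follows.

(c)⇒(a). It suffices to show that $(p,-f)\in N^s((\bar u,\bar y);\operatorname{gph}S)$ whenever $p=p[B]$ for a selection $B$. Select $h_k$ with $|h_k|\le k^{-2}$ such that $a(x,\cdot)$ is differentiable at $\nabla\bar y(x)+h_k(x)$, with Jacobian within $1/k$ of $B(x)$. Alberti's theorem gives $y_k\to\bar y$ in $V$ with $\nabla y_k=\nabla\bar y+h_k$ outside a set $E_k$ of measure at most $1/k$. For $v\in V$,
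$$\langle p,T(y_k+v)-T(y_k)\rangle-\langle f,v\rangle=\int_U\big\langle\nabla p,\ a(x,\nabla y_k+\nabla v)-a(x,\nabla y_k)-B\nabla v\big\rangle.$$
The second factor is bounded by $2\beta|\nabla v|$. By the Cauchy–Schwarz inequality and dominated convergence, the integral is at most $(\varepsilon_k+o(1))\|v\|_V$ as $v\to0$, where
$$\varepsilon_k:=2\beta\|\nabla p\|_{L^2(E_k)}+\|\nabla p\|_{L^2}/k\to0.$$
So $(p,-f)$ is an $\varepsilon_k$-normal at $(T(y_k),y_k)$, which proves the claim. △

**Theorem 5.3 (characterization of linear suboptimality for elliptic MPECs).** *Assume* (5.1), *let $J\in C^1(V)$, and let $j$ be a control cost. Then $(\bar u,\bar y)$ is linearly suboptimal to* (5.2) *if and only if there are $p\in V$ and $q\in L^2(U;\mathbb R^{m\times d})$ such that*
$$-p\in\partial j(\bar u),\qquad-\operatorname{div}q=\nabla J(\bar y),\qquad q(x)\in G(\mathcal B(x))^T\nabla p(x)\quad\text{a.e.}\tag{5.4}$$

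**Proof.** Put $f:=\nabla J(\bar y)\in V^*$. Criterion (2.2) asks for normals $(p_k,-f_k)$ to $\operatorname{gph}S$ and $(s_k,-\lambda_k)$ to $\operatorname{epi}j$, at points converging to the reference ones, with
$$\lambda_k+\|(p_k,f_k)\|=1,\qquad s_k+p_k\to0,\qquad\lambda_kf-f_k\to0.$$
Since $\|p_k\|\le\|f_k\|/\alpha$, we have $\liminf\lambda_k>0$. Dividing by $\lambda_k$ and taking a weak limit gives $p\in D_M^*S(\bar u)(f)$ with $-p\in\partial j(\bar u)$.

Conversely, for such a $p$ take $(p_k,-f_k)$ from the definition of $D_M^*S$. Lemma 2.2, applied to the locally compact set $\operatorname{epi}j$ and the vectors $(-p_k,-1)$, yields (2.2) after normalization. Theorem 5.2 completes the proof. △

The $G$-closure is explicit when the law switches across a single surface.

**Corollary 5.4 (potentials with one switching surface).** *In the setting of Theorem* 5.3, *suppose that $\mathcal B(x)=\{B_0(x),\,B_0(x)+b(x)\otimes b(x)\}$ a.e., where $B_0(x)$ is symmetric and $b(x)\in\mathbb R^{m\times d}$ may vanish. Then $G(\mathcal B(x))=\operatorname{co}\mathcal B(x)$ in* (5.4).

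**Proof.** The minimum principle for symmetric cell problems gives $B_0\le B_{\rm hom}\le B_0+b\otimes b$. This forces $B_{\rm hom}=B_0+s\,b\otimes b$ with $s\in[0,1]$. The tensor of a simple laminate depends continuously on the volume fraction, so every $s$ occurs. △

This covers a clamped body in static von Mises plasticity with linear kinematic hardening. With $\epsilon:=\operatorname{sym}\xi$, its potential is
$$\psi(\xi)=\mu|\epsilon|^2+\frac{\lambda_0}2(\operatorname{tr}\epsilon)^2-\frac{(2\mu|\operatorname{dev}\epsilon|-\sigma_0)_+^2}{2(2\mu+k_0)},\qquad\mu,k_0,\sigma_0>0,\quad\lambda_0\ge0.$$
Adding a small positive multiple of the null Lagrangian $(\operatorname{tr}\xi)^2-\operatorname{tr}(\xi^2)$ ensures (5.1) and changes neither the state equation nor the adjoint equation. On the yield surface, the two limiting Hessians differ by a multiple of $\operatorname{dev}\epsilon\otimes\operatorname{dev}\epsilon$. Hence (5.4) allows there precisely the convex combinations of the elastic and plastic moduli. This is a condition of C-stationarity type; necessary conditions of that type were obtained in [8].

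We now show that (5.4) cannot be improved even for exact minimizers. Consider another law $\tilde a$ satisfying the assumptions on $a$, possibly with other constants, and another control cost $\tilde j$. They have *the same first-order data* at $(\bar u,\bar y)$ if $\tilde j(\bar u)=j(\bar u)$, $\partial\tilde j(\bar u)=\partial j(\bar u)$, and, for a.e. $x$, the mappings $\tilde a(x,\cdot)$ and $a(x,\cdot)$ have the same value and the same Clarke Jacobian at $\nabla\bar y(x)$.

**Theorem 5.5 (linear suboptimality as exact optimality with the same data).** *In the setting of Theorem* 5.3, *let $m=1$. Then $(\bar u,\bar y)$ is linearly suboptimal to* (5.2) *if and only if it is the unique global minimizer of a problem* (5.2) *with the same $J$ and with some $(\tilde a,\tilde j)$ having the same first-order data. The law $\tilde a$ may depend on $x$ even when $a$ does not. If $a(x,\cdot)$ is a gradient, $\tilde a(x,\cdot)$ can be chosen to be a gradient.*

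**Proof.** Minimizers are linearly suboptimal, and by Lemma 5.1 condition (5.4) depends only on the first-order data. This proves the "if" part.

Conversely, let $p$ satisfy (5.4) and put $f:=\nabla J(\bar y)$. By Theorem 5.2 there are selections $B_k$ with $p_k:=p[B_k]\rightharpoonup p$. We may assume that $q_k:=B_k^T\nabla p_k$ converges weakly too.

The functions $|\nabla p[B]|^2$ are equi-integrable as $B$ ranges over all selections of $\operatorname{co}\mathcal B(\cdot)$. For $f\in W^{-1,r}$ with $r>2$ close to $2$, this follows from Meyers' estimate (see [5]). The general case follows by density and the bound $\|p[B]\|_V\le\|f\|/\alpha$.

*Step 1: a path of coefficients.* Take measurable selections $H_k$ of $\mathcal B(\cdot)$ such that every tail of $\{H_k(x)\}$ is dense in $\mathcal B(x)$. Let $\mu_0,\mu_1,\mu_2$ be a smooth partition of unity on $\mathbb R$ with $\mu_0=1$ on $(-\infty,-1]$, $\mu_1(0)=1$, and $\mu_2=1$ on $[1,\infty)$. Suppose that $|x_1|<R$ on $U$. The $k$th stage of the path is
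$$\mu_0\big(k(s-x_1)\big)B_k+\mu_1\big(k(s-x_1)\big)H_k+\mu_2\big(k(s-x_1)\big)B_{k+1},\qquad|s|\le R+2.$$
It passes from $B_k$ to $B_{k+1}$ by moving a slab of width $2/k$ across $U$, and it is constant in $s$ near both ends. Concatenating the stages gives a path $B^t$, $t\ge0$. We claim that
$$p[B^t]\rightharpoonup p\quad\text{as }t\to\infty.\tag{5.5}$$

It suffices to consider a sequence of times whose stages $k$ tend to infinity and whose parameters $s$ converge to some $\bar s$. Fix $\delta>0$ and a smooth function $\phi(x_1)\in[0,1]$ equal to $1$ for $x_1\le\bar s-\delta$ and to $0$ for $x_1\ge\bar s+\delta$. Put
$$\hat p:=\phi p_{k+1}+(1-\phi)p_k,\qquad\hat q:=\phi q_{k+1}+(1-\phi)q_k.$$
Along the sequence, $\hat p\rightharpoonup p$ and $-\operatorname{div}\hat q=f-\nabla\phi\cdot(q_{k+1}-q_k)\to f$ in $V^*$.

Eventually the residual $(B^t)^T\nabla\hat p-\hat q$ is supported in $\{|x_1-\bar s|\le\delta\}$. There it is bounded by a constant times $|\nabla p_k|+|\nabla p_{k+1}|+|\nabla\phi|\,|p_{k+1}-p_k|$, and the last term tends to zero in $L^2$. By equi-integrability and coercivity, $\limsup\|p[B^t]-\hat p\|_V$ tends to zero as $\delta\downarrow0$. This proves (5.5).

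*Step 2: the new law.* Reparametrize the path by $r\downarrow0$, traversing each stage linearly over a sufficiently long interval of $\log(1/r)$, and keep it constant for $r\ge1$. We obtain a field $\tilde B(x,r)$, smooth in $r>0$, with
$$r|\partial_r\tilde B|+r^2|\partial_r^2\tilde B|\le\varepsilon(r),\qquad\varepsilon(0+)=0,\tag{5.6}$$
where $\sup_r\varepsilon(r)$ is as small as we wish. With $\bar\sigma:=a(\cdot,\nabla\bar y)$, define
$$\tilde a(x,\nabla\bar y(x)+h):=\bar\sigma(x)+\tilde B(x,|h|)h,$$
the last term being zero at $h=0$. If $a$ is a gradient, then $\tilde B$ is symmetric, and we replace that term by $\nabla_h\frac12\langle\tilde B(x,|h|)h,h\rangle$.

In both cases the Jacobian at $h\ne0$ is $\tilde B(x,|h|)+O(\varepsilon(|h|))$. Hence (5.1) holds with the constants $\alpha/2$ and $2\beta$. The path stays in $\operatorname{co}\mathcal B(x)$ and visits every $H_k(x)$. Thus the Clarke Jacobian at $h=0$ is $\operatorname{co}\mathcal B(x)$.

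*Step 3: expansion of the state cost.* Let $\tilde S$ be the new solution map. For $g\in V^*$ with $\tau:=\|g\|>0$, put
$$v:=\tilde S(\bar u+g)-\bar y,\qquad h:=\nabla v,\qquad p_\tau:=p[\tilde B(\cdot,\tau)].$$
Then $\|h\|\le2\tau/\alpha$ and
$$\langle p_\tau,g\rangle-\langle f,v\rangle=\int_U\big\langle\nabla p_\tau,\ \tilde a(x,\nabla\bar y+h)-\bar\sigma-\tilde B(x,\tau)h\big\rangle.$$
Fix $\Lambda>1$ and split $U$ into three parts.

- On $\{\tau/\Lambda\le|h|\le\Lambda\tau\}$, the second factor is $o(1)|h|$ uniformly as $\tau\downarrow0$, by (5.6).
- The set $\{|h|<\tau/\Lambda\}$ contributes $O(\tau/\Lambda)$.
- The set $\{|h|>\Lambda\tau\}$ has measure $O(\Lambda^{-2})$. By equi-integrability, its contribution divided by $\tau$ tends to zero as $\Lambda\to\infty$, uniformly in $g$.

Therefore
$$J(\tilde S(\bar u+g))=J(\bar y)+\langle p_\tau,g\rangle+o(\tau).\tag{5.7}$$

*Step 4: the new control cost.* Let $Q$ be the closed absolutely convex hull of $\{g\mid\|g\|\le1,\ j(\bar u+g)\le j(\bar u)+1\}$. This set is compact. Its gauge $|\cdot|_Q$ is l.s.c., dominates $\|\cdot\|$, and is finite on $\operatorname{dom}j-\bar u$. By (5.5), $p_\tau\to p$ uniformly on $Q$. So (5.7) gives $r_0>0$ and a finite nondecreasing function $\rho$ on $[0,2r_0]$, with $\rho(0+)=0$, such that
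$$J(\tilde S(\bar u+g))\ge J(\bar y)+\langle p,g\rangle-\rho(|g|_Q)\,|g|_Q\quad\text{whenever }|g|_Q\le2r_0.$$

Put $\omega(r):=r^2+\int_0^{2r}\rho$ for $r\le r_0$ and $\omega(r):=\infty$ otherwise. Then $\tilde j(u):=j(u)+\omega(|u-\bar u|_Q)$ is a control cost. Since $0\le\omega(r)=o(r)$, it has the same value and subdifferential at $\bar u$ as $j$. Finally, $\omega(r)\ge r^2+r\rho(r)$ and $-p\in\partial j(\bar u)$ give
$$J(\tilde S(u))+\tilde j(u)\ge J(\bar y)+\tilde j(\bar u)+\|u-\bar u\|^2\quad\text{for all }u\in V^*.\qquad\triangle$$

We conclude by showing that homogenization is different from convexification.

**Example 5.6 (failure of the Clarke-type adjoint equation).** Let $U=(-2,2)^2$, $m=1$, $\bar u=0$, $\bar y=0$, and
$$a(\xi):=\big(\xi_1+2\max\{\xi_1,0\},\ \xi_2+2\max\{\xi_2,0\}\big).$$
Then $\mathcal B$ consists of the diagonal matrices with entries in $\{1,3\}$. Laminating $I$ and $3I$ in equal proportions along the two diagonals gives the matrices
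$$B_\gamma:=\begin{pmatrix}7/4&\gamma\\ \gamma&7/4\end{pmatrix}\quad\text{with }\gamma=\pm\tfrac14.$$
By Lemma 5.1, $B_\gamma e\in G(\mathcal B)^Te$ whenever $|\gamma|\le1/4$.

Take $p\in C_c^\infty(U)$ with $p=x_1$ on $[0,1]^2$, and put
$$\gamma(x):=\tfrac14\sin16x_2,\quad f:=-\operatorname{div}(B_\gamma\nabla p),\quad J(y):=\tfrac12\|y+f\|_{L^2}^2,\quad j(u):=\tfrac12\|u-p\|_{L^2}^2.$$
Then $\nabla J(0)=f$, $\partial j(0)=\{-p\}$, and (5.4) holds. So the origin is linearly suboptimal.

Suppose that (5.4) held with $\operatorname{co}\mathcal B$ in place of $G(\mathcal B)$. On $(0,1)^2$ we would have $q=(c,0)$ with $1\le c\le3$ and $\partial_1c=4\cos16x_2$. For $x_2$ near zero this makes $c(\cdot,x_2)$ vary by more than $2$, which is impossible.

By Theorem 5.5 there is a problem with the same first-order data, generated by an $x$-dependent strongly convex $C^{1,1}$ potential, for which the origin is the unique global minimizer. At that minimizer the multiplier rule with Clarke's generalized Jacobian fails. Hence so does the stronger rule obtained by using the limiting coderivative pointwise.
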